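# The Asymptotic Trade-off Between Signaling and Load for Dynamic Offsets in Cell Association

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we determine how many selfish users a base station can attract with a given amount of signaling. We use the WiFi/3G association game of Haddad, Sidi, Wiecek and Altman, with $n$ statistically identical users, Rayleigh fading of mean SNR $\rho$, and WiFi rate $v$. The base station commits to a rule, observes the channels and demands, and sets the users' offsets through a broadcast of entropy at most $B$ nats. Let $L=\log(1+\rho\log n)$. As $n\to\infty$ with the radio and demand parameters fixed, the largest equilibrium load is
$$\Big(\frac1{eB}+\frac vL\Big)^{-1}+O(\log L),$$
uniformly in $B$. Thus each nat attracts $e$ users in the range $\log L\ll B\ll L$. An explicit fixed-length policy attains this load in every equilibrium. If users measure their own channels exactly, the best equilibrium follows the same curve, cut off at $L/\log2$, but every policy with finitely many messages also has an equilibrium of load $O(\log L)$. For such users, the upper bound of $e$ users per nat holds, with an explicit additive term, for every $n$ and all independent atomless fading laws with finite mean rate.

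*Index Terms*—WLAN, 3G, association problem, dynamic offset, signaling overhead, Bayesian persuasion, Bayes-Stackelberg equilibrium, Price of Anarchy.

## I. INTRODUCTION

A network that leaves association decisions to its terminals can still steer them through what it broadcasts. These broadcasts consume radio resources, so an operator needs to know how much influence each bit buys. Network-assisted association with aggregated information was proposed in [2]. Haddad, Sidi, Wiecek and Altman [1] studied a version in which each user learns only whether his channel exceeds a threshold, called the offset. The base station (BS) picks the offsets to maximize the expected number of users on 3G. They present the scheme as a compromise between equilibrium performance and signaling. However, their offsets depend only on the channel statistics, and the amount of signaling is not a variable of their analysis.

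In this paper, we let the offsets depend on the current state and charge the BS for the entropy of its broadcast. For identical users under Rayleigh fading, we find the whole trade-off curve as $n\to\infty$. The load ranges up to order $L$, and our error is $O(\log L)$. We treat both the users of [1], who see one bit about their channel, and users who measure it exactly.

The policy that attains the curve is simple. Split the users into about $e^B$ classes, and choose the offset so that a class contains on average $B$ active users above it. Some class will contain exactly one such user, and some class almost $eB$. The BS names one of these classes without saying of which kind it is. A user accepts the risk of a crowd in return for the chance of having the cell to himself. The main work is to show that individual offsets, variable-length messages and asymmetric equilibria do no better, up to the error term.

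Pooling good and bad states under commitment is the basic device of Bayesian persuasion [3]. Persuasion with few messages is studied in [4], [5]. Le Treust and Tomala [6] bound the sender's payoff against one receiver through mutual information, and show that the bound is tight when many independent problems are coded together. They treat a power allocation example in [7]. Yang, Iyer and Frazier [8] compute optimal signals in an entry game with congestion, without a signaling budget. Closest to our construction, Kang and Yu [9] broadcast an index into a codebook of partitions, and show that scheduling *obedient* users without collisions costs about one nat per user. In our problem obedient users would all join with no signaling, so the whole cost comes from incentives. To our knowledge, this trade-off has not been determined before.

## II. SYSTEM MODEL

### A. WiFi and 3G Throughput

We use the symmetric $n$-user model of [1]. User $i$ is active ($b_i=1$) with probability $\beta\in(0,1]$. We absorb the power and the noise variance into the gain, so that $h_i$ is his signal-to-noise ratio (SNR). It is exponential with mean $\rho$. All these variables are independent.

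An active user chooses between WiFi, which gives $v>0$, and 3G. If $S$ is the set of active users on 3G, the 3G rate of user $i$ is
$$R_i=\log\Big(1+\frac{h_i}{1+\sum_{j\in S\setminus\{i\}}h_j}\Big).\tag{1}$$
The utility of the BS is the *load* $U=\mathbb E|S|$. Logarithms are natural. We write
$$L=\log(1+\rho\log n),\qquad A=\frac Lv,\qquad f(x)=\frac{xA}{x+A}.$$
Here $L$ is the usual multiuser diversity rate (see, e.g., [10]). The function $f$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. Asymptotic statements refer to $n\to\infty$ with $\rho,\beta,v$ fixed. Implied constants depend only on these three parameters unless we say otherwise.

### B. Signaling

A *policy* consists of a countable set of messages, offsets $\Psi_i(m)\in[0,\infty]$ for each message $m$, and a randomized rule that draws the message $M$ from the state $(h,b)$. The policy is publicly known and $M$ is broadcast. Its cost is the entropy $H(M)$. We do not charge the BS for learning the state. The fixed offsets of [1] are the case $H(M)=0$.

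We consider two kinds of population.

- *One-bit users* observe $(M,b_i,s_i)$, where $s_i=\mathbb 1_{\{h_i>\Psi_i(M)\}}$ is the channel quality indicator of [1].
- *Measuring users* observe $(M,b_i,h_i)$.

**Definition 1** (Bayes-Nash equilibrium). *A strategy maps a user's observation to a probability of choosing 3G, realized with a private coin. A profile is an equilibrium if, almost surely, an active user chooses 3G only when the conditional expectation of $R_i$ given his observation is at least $v$, and WiFi only when it is at most $v$.*

**Definition 2** (Bayes-Stackelberg value). *$V(B)$ is the supremum of $U$ over all policies with $H(M)\le B$ and all their equilibria, for one-bit users. $V^{\rm meas}(B)$ is the same supremum for measuring users.*

If $w_i\ge0$ is a bounded function of user $i$'s observation, every equilibrium satisfies
$$v\,\mathbb E\sum_{i\in S}w_i\le\mathbb E\sum_{i\in S}w_iR_i.\tag{2}$$
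Since $M$ is public, (2) also holds conditionally on $M=m$.

### C. Basic Estimates

The first estimate is elementary. Sharper results on the sum of the rates (1) are in [11].

**Lemma 1.** *Remove from $S$ a member with the largest SNR. The rates that the remaining members have in $S$ sum to at most $1$.*

*Proof:* Let $\Sigma$ be the total SNR of the remaining members. Each of them suffers interference at least $\Sigma$, so $R_i\le h_i/(1+\Sigma)$. ∎

Let $h^*=\max_{i\le n}h_i$ and $\Delta=(\log(1+h^*)-L)^+$. Then $\Delta\le(h^*-\rho\log n)^+/(1+\rho\log n)$, so $\mathbb E\Delta\le1/\log n$. Lemma 1 and (2) give
$$U\le A+\frac{1+\mathbb E\Delta}v.\tag{3}$$

The second estimate limits what one message can do. Fix a strategy profile and a message $m$ of positive probability, and put $\ell=-\log\Pr(M=m)$. Let $P$ be the prior law of the state and the coins, and let $Q$ be their law given $M=m$. Under both laws, define $S$ by letting the users act as they do after message $m$. Then $Q\le e^\ell P$, and Jensen's inequality gives the standard bound
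$$\mathbb E_Q\varphi\le\ell+\log\mathbb E_Pe^\varphi.\tag{4}$$
Under $P$ the users are independent. If $g_i\in[-\infty,\infty)$ depends only on user $i$'s observation, the inequality $1+t\le e^t$ therefore gives
$$\mathbb E_P\exp\Big(\sum_{i\in S}g_i\Big)\le\exp\Big(\mathbb E_P\sum_{i\in S}(e^{g_i}-1)\Big).\tag{5}$$
The average of $\ell$ over the messages is $H(M)$.

## III. THE ONE-BIT CASE

### A. The class policy

The policy has two parameters: an integer $K\le e^{L^2}$ and a target load $F$. With $\Lambda=\log K$, we require
$$20\log L\le F\le f(e\Lambda).\tag{6}$$
Form $K$ classes of $d=\lfloor n/K\rfloor$ users. Leftover users belong to no class. Define
$$q=\frac\Lambda d,\qquad\Psi=\rho\log\frac\beta q,\qquad\pi=\frac FA,\qquad r=\Big\lfloor\frac{F-8\log L}{1-\pi}\Big\rfloor.$$
A user is *good* if he is active and $h_i>\Psi$, which has probability $q$. The BS proceeds as follows.

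1) It privately draws $Y$, equal to $1$ with probability $\pi$ and to $r$ otherwise.
2) It announces a class chosen uniformly among those with exactly $Y$ good users. If there is none, it announces a uniformly random class.
3) The announced class has offset $\Psi$. Everybody else has offset $\infty$.

The good users of the announced class are said to be *called*. The message has entropy $\log K$, and the BS needs to know only the number of good users in each class.

### B. The hierarchical equilibrium

**Proposition 1.** *Uniformly in $B\ge0$,*
$$V(B)=f(eB)+O(\log L).$$
*More precisely:*

*(a) Every equilibrium of every policy satisfies $U\le f(eH(M))+O(\log L)$. This also holds for measuring users.*

*(b) For one-bit users, there is a policy with at most $e^B$ messages that has an equilibrium, and all of whose equilibria satisfy $U\ge f(eB)-O(\log L)$.*

The proof is in Appendices A and B. The formula reflects two constraints. A lone user obtains about $L$ and a crowd obtains almost nothing, so a load $U$ requires a lone user in a fraction $U/A$ of the slots. In the remaining slots the BS can gather about $eB$ users. The equation $U=eB(1-U/A)$ has the solution $f(eB)$.

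The next corollary follows by rearranging the formula. As in [1], the price of anarchy compares the equilibrium load with the centralized load $n\beta$.

**Corollary 1.** *For fixed $\alpha\in(0,1)$, the entropy needed to reach the load $\alpha A$ is*
$$\frac{\alpha A}{e(1-\alpha)}+O_\alpha(\log L).$$
*If $B/\log L\to\infty$, then*
$$PoA=\frac{n\beta}{V(B)}=(1+o(1))\,n\beta\Big(\frac1{eB}+\frac vL\Big).$$

The price of anarchy is thus the sum of a signaling term and a radio term.

## IV. THE MEASURED-CHANNEL CASE

One might expect the influence of the BS to disappear once users know their own channels. It does not, because the class policy hides the congestion and not the channel. There is, however, a new constraint: strong users who are not called must prefer to stay out.

**Proposition 2.** *For measuring users, uniformly in $B\ge0$,*
$$V^{\rm meas}(B)=\min\Big\{f(eB),\frac L{\log2}\Big\}+O(\log L).$$
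*Moreover, whatever public or private information these users receive in addition to $(b_i,h_i)$, every equilibrium satisfies*
$$U\le\frac L{\max\{v,\log2\}}+\frac1v+o(1).\tag{7}$$

The proof is in Appendix C. A strong user who intrudes on a lone strong user gets about $\log2$ nats, that is, one bit per channel use. If WiFi offers at least this much, measuring the channel changes the value by only $O(\log L)$. If it offers less, lone users can occur in at most a fraction of about $v/\log2$ of the slots. The leading term of the largest load then no longer depends on $v$.

Measuring also removes the guarantee of Proposition 1(b).

**Proposition 3.** *For measuring users, every policy with finitely many messages has an equilibrium with $U=O(\log L)$.*

The proof is in Appendix D. Finally, the limit of $e$ users per nat requires neither Rayleigh fading, nor symmetry, nor large $n$.

**Proposition 4.** *Consider any number of measuring users with independent demands and independent atomless SNRs, not necessarily identically distributed. Suppose that $\bar L=\mathbb E\log(1+h^*)$ is finite. Every equilibrium of every policy satisfies*
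$$U\le eH(M)+(e-1)\log\Big(1+\frac{\bar L}v\Big)+1+\frac1v.$$

*Proof:* Fix a message and put $\Lambda=\log(1+e^\ell\bar L/v)\le\ell+\log(1+\bar L/v)$. Let $N$ count the members of $S$ with $h_i>z$. Here $z=0$ if $\mathbb E_P|S|\le\Lambda$, and otherwise $z$ is chosen so that $\mathbb E_PN=\Lambda$. By (4) and (5),
$$\mathbb E_QN\le\ell+(e-1)\Lambda.$$

In the first case, $S$ almost surely has no other members. In the second, $P(N=0)\le e^{-\Lambda}$. Hence $P(h^*>z)\ge1-e^{-\Lambda}$, which gives $\log(1+z)\le\bar L/(1-e^{-\Lambda})$. By Lemma 1, the other members have total rate at most $1+\mathbb 1_{\{N=0\}}\log(1+z)$. Its $Q$-mean is at most $1+e^\ell\bar L/(e^\Lambda-1)=1+v$. By (2), their mean number is at most $1+1/v$. Add the two bounds and average over the messages. ∎

## V. NUMERICAL ILLUSTRATIONS

For large classes, the expected number of classes with exactly $j$ good users is $Ke^{-\Lambda}\Lambda^j/j!=\Lambda^j/j!$. The table gives the largest $j$ for which this number is at least $\Lambda$, so that a crowd of size $j$ is as easy to find as a lone user. These are crowd sizes, not equilibrium loads.

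| Broadcast bits | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| Largest crowd | 3 | 10 | 17 | 24 |

The slope is $1.75$ users per bit, against the limit $e\log2\approx1.88$.

By the leading term in Corollary 1, reaching 50%, 90% and 99% of $A$ costs about $0.53A$, $4.8A$ and $53A$ bits. For measuring users with $v=0.25$ nats, the curve is cut off at $0.36A$, which is reached with about $1.2L$ bits. Since $L$ grows like $\log\log n$, these figures describe the limit, and we do not claim that the error terms are small in cells of practical size. Proposition 4 holds at every size.

## VI. CONCLUSION

For identical Rayleigh users and large $n$, we have found the load that a BS can obtain from each amount of broadcast signaling, within $O(\log L)$. Naming one class of users is optimal to this precision, and variable-length messages do not improve on it. When users measure their channels, the load is capped at about $L/\log2$, and with finitely many messages a large load requires that a favorable equilibrium be played. We have not determined the exact second-order term, or the curve for heterogeneous users.

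## APPENDIX

### A. Proof of Proposition 1(a)

Fix a message, with $\ell,P,Q$ as in Section II-C, and let $U_m=\mathbb E_Q|S|$. We show that
$$U_m\le f(e\ell)+\frac{\mathbb E_Q\Delta}v+O(\log L).\tag{8}$$
Averaging over the messages then proves the claim, because $f$ is concave and $\mathbb E\Delta=o(1)$.

The conditional form of (3) is $U_m\le A+(1+\mathbb E_Q\Delta)/v$. If $\ell>L^2$, then $A-f(e\ell)=A^2/(A+e\ell)=O(1)$, and (8) follows.

From now on let $\ell\le L^2$. Since $\mathbb E_Pe^{h^*/(2\rho)}\le2n$, (4) gives $\mathbb E_Qh^*=O(\log n)$. Hence $\mathbb E_Q\Delta=O(1)$ and $U_m=O(L)$.

**Step 1: Bounding rates by what users know.** Let $\psi_i$ be the lower bound on $h_i$ given by user $i$'s own measurement. For a measuring user, $\psi_i=h_i$. For a one-bit user, $\psi_i=\Psi_i(m)$ if $s_i=1$, and $\psi_i=0$ otherwise. Define the *level* $y_i$, the gap $G_i$ and the excess $\xi$ by
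$$y_i=\min\Big\{1,\frac{\log(1+\psi_i)}L\Big\},\qquad G_i=\Big(y_i-\max_{j\in S\setminus\{i\}}y_j\Big)^+,\qquad\xi=\max_{i\in S}(h_i-\psi_i).$$
Empty maxima are $0$. At most one member of $S$ has $G_i>0$.

Under $P$, given all observations and coins, each $h_i-\psi_i$ is stochastically at most an exponential variable of mean $\rho$. So $\mathbb E_P[e^{\xi/(2\rho)}/(1+|S|)]\le2$, and (4) gives
$$\mathbb E_Q\xi\le2\rho\big(\ell+\log2+\log(1+U_m)\big)=O(L^2).$$

Let $i$ be the member of $S$ with the largest SNR, and let $\psi'=\max_{j\in S\setminus\{i\}}\psi_j$. Since $h_i\le(1+\psi_i)(1+\xi)$,
$$R_i\le\Big(\log\frac{1+\psi_i}{1+\psi'}\Big)^++\log(2+\xi)\le LG_i+\Delta+\log(2+\xi).$$
Combine this with Lemma 1, (2) and Jensen's inequality. For weights $0\le w_i\le c$ we obtain
$$\mathbb E_Q\sum_{i\in S}w_i\le A\,\mathbb E_Q\sum_{i\in S}w_iG_i+c\cdot O(\log L).\tag{9}$$

**Step 2: Discarding low types.** A *type* is a user together with an observation. Order the types by decreasing $\psi_i$, and call an initial segment of them *leading*. Let $N$ be the number of leading members of $S$, and let $\Lambda=\mathbb E_PN$.

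Choose the segment so that $\Lambda\le\ell+\log L+1$, and so that either every type is leading or $\Lambda\ge\ell+\log L$. For one-bit users this is possible because there are finitely many types, each contributing at most $1$. For measuring users it is possible by continuity.

A non-leading member has $G_i>0$ only if $N=0$. If non-leading types exist, then $Q(N=0)\le e^{\ell-\Lambda}\le1/L$. By (9), the $Q$-mean number of non-leading members is $O(\log L)$.

Put $u=\mathbb E_QN$ and $x=e(\ell+\log L+1)$, so that $\ell,\Lambda\le x/e$. Since $f$ is 1-Lipschitz, it remains to prove
$$u\le f(x)+O(\log L).\tag{10}$$
Let $Z\ge Z'$ be the two highest levels of leading members, with missing values set to $0$. For $w:[0,1]\to[0,c]$, (9) implies
$$\mathbb E_Q\sum_{i\in S\text{ leading}}w(y_i)\le A\,\mathbb E_Q[w(Z)(Z-Z')]+c\cdot O(\log L).\tag{11}$$

**Step 3: The case $x\ge A$.** By (5) and $Q\le e^\ell P$,
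$$\mathbb E_Q(N-x)^+\le\mathbb E_Qe^{N-x}\le e^{\ell+(e-1)\Lambda-x}\le1.$$
Take $w(y)=1/\max\{y,1/2\}$ and $\kappa=1+A/x\le2$. Then $w(Z)(Z-Z')\le1-Z'$, and $\kappa-w\le1$ everywhere.

For $y\le Z'$ we also have $x(\kappa-w(y))\le AZ'$. Indeed, if $Z'\le1/2$ the left side is nonpositive. Otherwise it is at most $A-x(1-Z')/Z'\le AZ'$.

All leading members but one have level at most $Z'$. Therefore
$$\sum_{i\in S\text{ leading}}(\kappa-w(y_i))\le1+\frac{NAZ'}x\le1+AZ'+(N-x)^+.$$
Taking expectations and adding (11) gives $\kappa u\le A+O(\log L)$. Since $A/\kappa=f(x)$, this proves (10).

**Step 4: The case $x<A$.** Assume $u>0$, and put $\tau=u/A$ and $J=\lceil L\rceil$. The *layer* of a level $y$ is $\lceil Jy\rceil\in\{0,\dots,J\}$. Let $N_k$ count the leading members in layer $k$, and let $T$ and $T^+$ be the layers of $Z'$ and $Z$. Put
$$u_k=\mathbb E_QN_k,\qquad\Lambda_k=\mathbb E_PN_k,\qquad p_k=Q(T<k),\qquad\bar p=\frac1u\sum_ku_kp_k.$$

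We first bound $\bar p$ from below. Let $w=(2\tau-p_k)^+$ on layer $k$. The sequence $p_k$ is nondecreasing and $Z-Z'\le(T^+-T+1)/J$, so
$$w(Z)(Z-Z')\le\frac{2\tau}J+\frac1J\sum_{k=1}^J\mathbb 1_{\{T<k\le T^+\}}(2\tau-p_k)^+.$$
The $k$-th summand has mean at most $p_k(2\tau-p_k)^+\le\tau^2$. Thus (11), with $c=2\tau$, gives
$$u(2\tau-\bar p)\le A\tau^2+\frac{2A\tau}J+\tau\cdot O(\log L).$$
Dividing by $u=A\tau$,
$$\bar p\ge\tau-O\Big(\frac{\log L}L\Big).\tag{12}$$

Next we use the cost of the message. Put $g_k=1+\log\frac{u_k\Lambda}{u\Lambda_k}$ if $u_k>0$ (in which case $\Lambda_k>0$), and $g_k=-\infty$ otherwise, with $(-\infty)\cdot0=0$. Then $e^{g_k}\Lambda_k=e\Lambda u_k/u$ for every $k$. The log-sum inequality gives $\sum_kg_ku_k\ge u$. For $t\in\{0,\dots,J\}$ define
$$g_{k,t}=g_k-\mathbb 1_{\{k>t\}}\log L,\qquad\varphi_t=\sum_k\big[g_{k,t}N_k-(e^{g_{k,t}}-1)\Lambda_k\big].$$
By (5), $\mathbb E_Pe^{\varphi_t}\le1$ for each $t$. Hence $\mathbb E_Pe^{\varphi_T}\le J+1$, and (4) gives
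$$\mathbb E_Q\varphi_T\le\ell+\log(J+1).$$
On the other hand, at most one leading member lies above layer $T$, so
$$\mathbb E_Q\varphi_T\ge u-\log L+\Lambda-e\Lambda\Big(1-\bar p+\frac1L\Big).$$
Using (12) and $\Lambda\le x/e=O(L)$, we obtain
$$u\le\ell+\Lambda\big(e(1-\tau)-1\big)+O(\log L).$$

If $e(1-\tau)\ge1$, then $\ell,\Lambda\le x/e$ gives $u\le x(1-u/A)+O(\log L)$, which implies (10). Otherwise $u\le x/e+O(\log L)$, and $x/e\le x/2\le f(x)$ because $x<A$. ∎

### B. Proof of Proposition 1(b)

We first collect the properties of the class policy. Here $\Lambda=\log K$ again, and $N$ is the number of called users. The *role* of a class member records whether his class is announced and whether he is good. An event is *symmetric* if it is invariant under permutations of the classes and of the users within a class. Part (c) below is the size-biasing familiar from auctions with a random number of bidders [12].

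**Lemma 2.** *For large $n$, uniformly over $K\le e^{L^2}$ and $F$ satisfying (6):*

*(a) $K\ge L^7$, $\;F/2\le r\le e\Lambda-4\log\Lambda$, $\;q=n^{-1+o(1)}$ and $\Psi=\rho\log n-O(L^2)$.*

*(b) $\Pr(N\ne Y)\le L^{-3}$, $\;\mathbb EN=F-8\log L+O(1)$ and $\mathbb EN^2=O(\Lambda^2)$.*

*(c) Let $D$ be the number of users in a given role. Given the message and the fact that user $i$ has this role, a symmetric event $E$ has probability $\mathbb E[D\mathbb 1_E]/\mathbb ED$. His own $(h_i,b_i)$ carries no further information about the other users.*

*Proof:* (a) We have $\Lambda\ge F/e\ge7\log L$. The inequality $F\le f(e\Lambda)$ is equivalent to $F/(1-\pi)\le e\Lambda$. So $r\le e\Lambda-8\log L\le e\Lambda-4\log\Lambda$. Also $r\ge F-8\log L-1\ge F/2$. The rest follows from $\Lambda\le L^2=o(\log n)$.

(b) Let $j\in\{1,r\}$. Since $j,\Lambda=O(L^2)$ and $d=n^{1-o(1)}$, a class has exactly $j$ good users with probability $(1+o(1))K^{-1}\Lambda^j/j!$.

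The sequence $\Lambda^j/j!$ is unimodal and equals $\Lambda$ at $j=1$. At $j=\lfloor e\Lambda-4\log\Lambda\rfloor$, Stirling's formula gives
$$\log\frac{\Lambda^j}{j!}=j\log\frac{e\Lambda}j-\frac12\log j+O(1)=\Big(\frac72+o(1)\Big)\log\Lambda.$$
Hence $\Lambda^r/r!\ge\Lambda$. The classes are independent, so the search for a class with $Y$ good users fails with probability at most $e^{-\Lambda/2}=K^{-1/2}\le L^{-3}$.

The fallback class can be drawn in advance, independently of the state. So $\mathbb E[N^2;\text{failure}]\le\Lambda^2+\Lambda$, which gives $\mathbb EN^2=O(\Lambda^2)$. By Cauchy-Schwarz, $\mathbb E|N-Y|=O(\Lambda K^{-1/4})=o(1)$. Finally, $\mathbb EY=\pi+(1-\pi)r=F-8\log L+O(1)$.

(c) By symmetry, $\Pr(E,\,M=m,\,i\text{ has the role})$ is the same for all pairs $(m,i)$ compatible with the role. These probabilities sum to $\mathbb E[D\mathbb 1_E]$. Dividing by the same identity for the sure event gives the formula. The last assertion holds because the users are independent and the message depends on the state only through the set of good users. ∎

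*Proof of Proposition 1(b):* Take $K=\lfloor e^{\min\{B,L^2\}}\rfloor$ and $F=f(e\Lambda)$. Then $F=f(eB)-O(1)$. If $F<20\log L$, any policy with one message will do. Otherwise use the class policy. In both cases the game is finite, so an equilibrium exists.

Fix any equilibrium of the class policy and a message $m$. An active user $j$ who is not called has only one possible observation. Let $\theta_j$ be his probability of choosing 3G there, and let $\Theta=\sum_j\theta_j$. For $i$ in class $m$, let $E_i$ be the event that $M=m$ and $i$ is the only called user. It has probability $\Pr(N=1)/(Kd)$. Hence
$$\Pr(j\text{ good}\mid M=m)\le Kq,\qquad\Pr(j\text{ good}\mid E_i)\le\frac{q^2Kd}{\Pr(N=1)}\quad(j\ne i).$$
Both bounds are $n^{-1+o(1)}$. Given the set of good users, $h_j$ has mean $\Psi+\rho$ if $j$ is good and at most $\rho$ otherwise. So, for large $n$, $h_j$ has mean at most $2\rho$ under either conditioning. Moreover, given $M=m$, user $j$ is active and not called with probability at least $\beta/2$.

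Apply (2), Lemma 1 and Jensen's inequality to the members of $S$ who are not called. This gives
$$\frac{v\beta\Theta}2\le1+\log(1+2\rho\Theta),$$
and so $\Theta=O(1)$.

Given $E_i$, the interference on user $i$ has mean at most $2\rho\Theta$. The function $I\mapsto\log(1+\Psi/(1+I))$ is convex and decreasing, so $\mathbb E[R_i\mid E_i]\ge L-O(1)$. By Lemma 2, a called user therefore expects at least
$$\frac{\Pr(N=1)}{\mathbb EN}\big(L-O(1)\big)\ge\frac{vF-O(1)}{F-8\log L+O(1)}>v.\tag{13}$$
All called users choose 3G, and $U\ge\mathbb EN=f(eB)-O(\log L)$. ∎

### C. Proof of Proposition 2

We need an existence lemma. It combines the known potential of multiple access games [13], [14] with the compactness argument of [15]. Let
$$\Phi=\mathbb E\Big[\log\Big(1+\sum_{i\in S}h_i\Big)-v|S|\Big].$$

**Lemma 3.** *Consider measuring users and finitely many messages. Prescribe the actions on any measurable set of observations, possibly empty. Then $\Phi$ has a maximizer among the profiles that respect the prescription. At a maximizer, users play best responses at almost all other observations.*

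*Proof:* Write $a_i(m,h_i)\in[0,1]$ for the strategies. The admissible profiles form a weak\* compact set. The function $\Phi$ is a finite sum of terms $\mathbb E[\varphi(h)\prod_{i\in I}a_i(m,h_i)]$ with $\varphi$ integrable. By independence, such a term is continuous when $\varphi$ is a product of functions of the single $h_i$. Finite sums of such products are dense in the integrable functions, and the approximation is uniform over profiles. So $\Phi$ is continuous and attains its maximum.

Adding user $i$ to $S$ changes the integrand of $\Phi$ by exactly $R_i-v$. A profitable deviation at the free observations would therefore increase $\Phi$. ∎

**The upper bound.** By Proposition 1(a), it suffices to prove (7). Inequality (3) holds under any information, and gives $U\le L/v+1/v+o(1)$. It remains to obtain the bound with $\log2$. Put
$$k=\log n,\qquad z=\rho\log\frac{n\beta}k,\qquad I=\sum_{j\in S}h_j,\qquad W=\log\Big(1+\frac z{1+I}\Big)\in[0,L].$$
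The number of active users with $h_i>z$ is binomial with mean $k$. Let $D$ of them choose WiFi. Then $\mathbb E|D-k|\le\sqrt k+U$.

Each of these $D$ users knows that $h_i>z$, and would obtain at least $W$ on 3G. Summing their equilibrium conditions gives $\mathbb E[DW]\le v\,\mathbb ED\le vk$. Therefore
$$\mathbb EW\le v+\frac{L(\sqrt k+U)}k=v+o(1/L).\tag{14}$$

Let $z^+=\rho\log(nk)$. Then $L^+=\log(1+z^+)=L+o(1)$ and $\eta=z/z^+=1-o(1/L)$. Let $R$ be the rate of the strongest member of $S$, with $R=0$ if $S$ is empty. By (1), his SNR equals $(1+I)(1-e^{-R})$. On the event $\{h^*\le z^+\}$ we thus have $R\le L^+$ and
$$W\ge\log\big(1+\eta(1-e^{-R})\big)\ge\frac R{L^+}\log\big(1+\eta(1-e^{-L^+})\big)=\frac R{L^+}\big(\log2-o(1/L)\big).$$
The middle step uses concavity in $R$.

The complementary event has probability at most $1/k$. Since $R\le L+\Delta$, it contributes $o(1)$ to $\mathbb ER$. By (14), $\mathbb ER\le vL/\log2+o(1)$. Lemma 1 and (2) give $vU\le1+\mathbb ER$, which proves (7).

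**The lower bound.** Take $K$ as in Appendix B and
$$F=\min\Big\{f(e\Lambda),\ \frac L{\log2}-\log L\Big\}.$$
If $F<20\log L$, use one message and an equilibrium given by Lemma 3. Otherwise use the class policy.

Put $\Psi^+=\rho\log(nL)$. Then $\Pr(h^*>\Psi^+)\le1/L$ and $\Psi^+/\Psi=1+o(1/L)$. Prescribe 3G for called users, and WiFi for uncalled users with $h_i\le\Psi^+$. Complete the profile by Lemma 3. We check that the prescribed actions are best responses.

*Called users.* Consider the symmetric event that $N=1$ and no uncalled user has SNR above $\Psi^+$. Its probability is at least $\pi-2/L$. On this event the called user is alone and obtains at least $\log(1+\Psi)=L-o(1)$. By Lemma 2(c), whatever his SNR, he expects at least $(\pi-2/L)(L-o(1))/\mathbb EN$. This exceeds $v$, as in (13).

*Uncalled users with $h_i\le\Psi^+$.* On 3G such a user obtains at most
$$\gamma(N)=\log\Big(1+\frac{\Psi^+}{1+N\Psi}\Big).$$
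We have $\gamma\le L+1$, $\;\gamma(1)\le\log2+o(1/L)$ and $\gamma(r)\le2/r\le4/F$.

A user in no class has the prior belief about $N$. For the others, let $\Gamma$ be the number of good users in all classes, which is binomial with mean $K\Lambda$. The three uncalled roles have sizes
$$d-N,\qquad\Gamma-N,\qquad(K-1)d-(\Gamma-N).$$
By Lemma 2(a) and (b), the standard deviation of each size is $O(L^{-3})$ times its mean. By Lemma 2(c), the user's belief about $N$ is then within $O(L^{-3})$ of the prior in total variation. So he expects at most
$$\frac{vF\log2}L+\frac4F+o(1/L).$$
The sum of the first two terms is convex in $F$. At $F=20\log L$ it is $o(1)$. At $F=L/\log2-\log L$ it is $v-(v\log2)(\log L)/L+O(1/L)$. The whole expression is thus below $v$ throughout this range, for large $n$.

The profile is therefore an equilibrium. Its load is at least $\mathbb EN=\min\{f(eB),L/\log2\}-O(\log L)$. ∎

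### D. Proof of Proposition 3

By Lemma 3 with no prescription, a maximizer of $\Phi$ is an equilibrium. Compare it with the profile in which users ignore the message and choose 3G exactly when $h_i>z$, where $n\beta e^{-z/\rho}=\log L$. In that profile $S$ is empty with probability at most $1/L$. Hence
$$\max\Phi\ge(1-1/L)\log(1+z)-v\log L=L-O(\log L).$$
On the other hand, $1+\sum_{i\in S}h_i\le(1+h^*)(1+|S|)$. So any profile of load $U$ satisfies
$$\Phi\le L+o(1)+\log(1+U)-vU.$$
At the maximizer, $vU-\log(1+U)\le O(\log L)$, and therefore $U=O(\log L)$. ∎
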